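\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\def\CC{\mathbb C}
\def\spanl{\mathrm{span}}
\def\diag{\mathrm{diag}}
\def\RR{\mathrm{RR}}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cU{\mathcal U}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cZ{\mathcal Z}
\def\wt{\widetilde}
\def\wh{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Individual Ritz values in BPG: a short proof and a correction]
{A short proof and a correction of the Ritz value estimates\\
 for block preconditioned gradient eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{preconditioned steepest descent, Ritz values, cluster robustness.}

\begin{abstract}
Zhou and Neymeyr (arXiv:2206.00585) state a multi-step estimate for
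individual Ritz values of the block preconditioned gradient (BPG)
iteration, under a hypothesis on an auxiliary iteration. Their argument
depends on a geometric analysis of preconditioned steepest descent and on
Sion's minimax theorem. We replace both by one congruence and two
inequalities for a linear polynomial. This gives a short, self-contained
proof of their estimate for the auxiliary iteration, with unchanged
hypotheses and constants. The final transfer of the estimate to BPG is
false as stated: we give a counterexample of order seven. For BPG itself,
in the final phase, we prove a substitute. It has the same convergence
factor, formed with the classical quality parameter of the preconditioner,
and an explicit prefactor that does not depend on gaps inside the cluster.
\end{abstract}

\maketitle

\section{Introduction}

A few extreme eigenvalues of a large Hermitian matrix pair are commonly
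computed by improving a subspace of small dimension $s$. The block
preconditioned gradient (BPG) iteration adds the preconditioned residuals
to the current subspace and keeps the best $s$ Ritz vectors. Let
$\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues, the largest ones being wanted.
The $i$th Ritz value is expected to converge at a rate governed by
$\mu_i-\mu_{s+1}$, however small $\mu_i-\mu_{i+1}$ may be. This property is
called cluster robustness. The associated convergence factor is
\begin{equation}\label{factor}
 \frac{\kappa+\gamma(2-\kappa)}{(2-\kappa)+\gamma\kappa}
 \quad\mbox{with}\quad
 \kappa=\frac{\mu_{s+1}-\mu_n}{\mu_i-\mu_n},
\end{equation}
where $\gamma\in[0,1)$ measures the error of the preconditioner.

\subsection{Known results}

For exact-inverse preconditioning, Knyazev \cite{K86,K87} compares
Rayleigh--Ritz iterations with polynomial iterations. For general
preconditioners and $s=1$, the sharp estimate with the factor
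\eqref{factor} is due to Neymeyr \cite{N12}. It is proved by a
Karush--Kuhn--Tucker reduction to three dimensions, followed by a study of
cones and ellipses. The shorter treatment in \cite{A17} concerns fixed step
sizes and has a larger factor. Neymeyr and Zhou \cite{NZ14} extend
\cite{N12} to blocks by Sion's minimax theorem, with $\mu_{i+1}$ in place
of $\mu_{s+1}$. Cluster robust bounds are given by Ovtchinnikov \cite{O06}
for sums of errors, and by Zhou and Neymeyr \cite{ZN19} for fixed step
sizes.

The main theorem of Zhou and Neymeyr \cite[Theorem 4.1]{ZN22}, restated
for matrix pairs in \cite[Theorem 4.5]{ZN22}, asserts a multi-step bound
for the $i$th Ritz value of BPG. Its factor is \eqref{factor} with a
parameter $\wt\gamma$ that is measured along an auxiliary iteration. The
proof, the only one known to us, invokes \cite{N12}, \cite{NZ14} and
\cite{ZN19}. Throughout, we refer to the arXiv text of June 2022; we have
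not compared it with the journal version.

\subsection{Aim and overview}

Our aim is an elementary proof of that theorem. One of its assertions
turns out to be false, so that it cannot be proved literally. The last
step in \cite{ZN22} uses that BPG is at least as accurate as the auxiliary
iteration. This is true after one step. Afterwards the two iterations start
from different subspaces, and it can fail. Our results are as follows.
\begin{itemize}
\item Theorem \ref{main} proves all assertions of
\cite[Theorem 4.1]{ZN22}, except that the multi-step bounds refer to the
auxiliary iteration. For one step, and for $i=s$, they also hold for BPG.
The proof uses no convergence estimate from the literature.
\item Section \ref{example} shows that the exception is necessary. The
bound claimed for BPG fails for two steps with $i=1$, $s=2$, by an
arbitrarily large factor.
\item Theorem \ref{bpgthm} gives a cluster robust bound for BPG itself
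with the factor \eqref{factor}, the classical $\gamma$, and an explicit
prefactor. It is a supplement and is not needed for Theorem \ref{main}.
\end{itemize}

Section \ref{prelim} fixes the notation. Section \ref{approach} contains
the two lemmas that replace \cite{N12,NZ14}, and Section \ref{results}
derives the theorems.

Several ingredients have predecessors. The polynomial comparison is
Knyazev's \cite{K86,K87}. Preconditioned shifted operators underlie the
analyses in \cite{S58}, \cite[Chapter 4]{K86} and \cite{O06s}. Reflections
are used to produce preconditioners with a prescribed action in
\cite{N01}, and products of Ritz value errors appear in \cite{KA10}. The
auxiliary iteration and its dimension count come from \cite{ZN22}. What we
have not found elsewhere is the use of a congruence that \emph{fixes the
current subspace} and is \emph{bounded below by the identity}. These two
properties make the reduction to exact preconditioning lose nothing in
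the convergence factor.

\section{Preliminaries}\label{prelim}

Consider $Mv=\mu Av$ with Hermitian $M$ and Hermitian positive definite
$A$, and a Hermitian preconditioner $T$ with $\|I-TA\|_A\le\gamma<1$. As in
\cite{ZN22}, a shift makes $M$ positive definite, and the substitution
\begin{equation}\label{subst}
 H=A^{-1/2}MA^{-1/2},\qquad N=A^{1/2}TA^{1/2},\qquad y=A^{1/2}v
\end{equation}
gives Hermitian positive definite $H,N\in\CC^{n\times n}$ with
$\|I-N\|\le\gamma$ in the Euclidean norm. Let $z_1,\ldots,z_n$ be
orthonormal eigenvectors of $H$ for $\mu_1\ge\cdots\ge\mu_n$, and let
$\mu(x)=x^*Hx/x^*x$. For a subspace $\cX$, we write $P_\cX$ for the
orthogonal projector, $\theta_k(\cX)$ for the $k$th largest Ritz value of
$H$, and $\RR_k(\cX)$ for the span of Ritz vectors belonging to the $k$
largest Ritz values. Ties are broken by an arbitrary fixed rule.

\subsection{Considered iterations}

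Starting from a subspace $\cY^{(0)}$ of dimension $s<n$, BPG computes
\begin{equation}\label{bpg}
 \cY^{(\ell+1)}=\RR_s\big(\cY^{(\ell)}
 +N(I-P_{\cY^{(\ell)}})H\cY^{(\ell)}\big),
 \qquad \theta_k^{(\ell)}=\theta_k(\cY^{(\ell)}).
\end{equation}
For indices $1\le i\le s\le j<n$, put
\[
 \wt\cZ=\spanl\{z_{j-s+i+1},\ldots,z_j\}^\perp,\qquad
 \wh\cZ=\spanl\{z_{j-s+1},\ldots,z_{j-s+i}\}^\perp .
\]
The auxiliary iteration of \cite{ZN22} starts from $\cX^{(0)}=\cY^{(0)}$.
We give its iterates a separate letter. With $\cX=\cX^{(\ell)}$, one step
reads
\begin{equation}\label{aux}
\begin{gathered}
 \cU=\{Hy-(I-N)(I-P_\cX)Hy:\ y\in\cX\},\\
 \wt\cX=\cX\cap\wt\cZ,\quad \wt\cU=\cU\cap\wt\cZ,\qquad
 \wh\cX=\cX\cap\wh\cZ,\quad \wh\cU=\cU\cap\wh\cZ,\\
 \wt\cX'=\RR_{\dim\wt\cX}(\wt\cX+\wt\cU),\quad
 \wh\cX'=\RR_{\dim\wh\cX}(\wh\cX+\wh\cU),\quad
 \cX^{(\ell+1)}=\wt\cX'+\wh\cX'.
\end{gathered}
\end{equation}
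Here $\cU$ is the span of $X\Theta+N(HX-X\Theta)$ for a Ritz basis $X$ of
$\cX$ with the Ritz value matrix $\Theta$. Hence $\cX+\cU$ is the BPG trial
subspace belonging to $\cX$.

The hypothesis of \cite{ZN22} on a step with $\dim\wt\cX=i$ is the
following. For an orthonormal basis matrix $\wt X$ of $\wt\cX$ and some
orthonormal $\wt U\in\CC^{n\times i}$ with columns in $\wt\cU$, the matrix
$\wt R=(I-\wt X\wt X^*)H\wt X$ has full rank and
\begin{equation}\label{hyp}
 \|(I-\wt U\wt U^*)H\wt X(\wt R^*\wt R)^{-1/2}\|\le\wt\gamma<1.
\end{equation}

\subsection{Convergence measure and accuracy of a trial subspace}

For $a>b\ge c$ and $\gamma\in[0,1)$, define
\[
 \Delta(\theta)=\frac{a-\theta}{\theta-b},\quad
 \kappa=\frac{b-c}{a-c},\quad
 \chi=\frac{1+\gamma}{1-\gamma},\quad
 q=q(\gamma)=\frac{\kappa+\gamma(2-\kappa)}{(2-\kappa)+\gamma\kappa}.
\]
The function $\Delta$ decreases on $(b,\infty)$. With $G=(aI-H)/(a-b)$,
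we have
\begin{equation}\label{ident}
 \frac{1+q}{1-q}=\frac{\chi}{1-\kappa},\qquad
 \Delta(\mu(x))=\frac{x^*Gx}{x^*(I-G)x},
\end{equation}
and the last denominator is positive exactly if $\mu(x)>b$.

We call a pair of subspaces $\cY\subseteq\cS$ \emph{$\gamma$-accurate} if
\begin{equation}\label{acc}
 \|(I-P_\cS)Hy\|\le\gamma\,\|(I-P_\cY)Hy\|\quad\mbox{for all }y\in\cY.
\end{equation}
A BPG iterate and its trial subspace form a $\gamma$-accurate pair: with
$r=(I-P_\cY)Hy$, the vector $P_\cY Hy+Nr\in\cS$ differs from $Hy$ by
$(I-N)r$. Likewise, \eqref{hyp} says that
$\|(I-\wt U\wt U^*)H\wt Xe\|\le\wt\gamma\|\wt Re\|$ for all $e\in\CC^i$. It
therefore makes the pair $\wt\cX\subseteq\wt\cX+\wt\cU$
$\wt\gamma$-accurate.

\section{Approach by congruence}\label{approach}

We first realize an accurate pair by a normalized preconditioner.

\begin{lemma}\label{precond}
If $\cY\subseteq\cS$ is $\gamma$-accurate, then there is a Hermitian $B$
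with
\[
 I\preceq B\preceq\chi I,\qquad By=y\ \mbox{ for }y\in\cY,\qquad
 BH\cY\subseteq\cS.
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis $(r_k)$ of $(I-P_\cY)H\cY$ that diagonalizes
the form $r^*(I-P_\cS)r$. The vectors $h_k=(I-P_\cS)r_k$ then satisfy
$r_k^*h_l=h_k^*h_l=\gamma_k^2\delta_{kl}$, where $0\le\gamma_k\le\gamma$ by
\eqref{acc}. The vectors $w_k=\gamma_kr_k-h_k$ are orthogonal to $\cY$, and
\[
 w_k^*w_l=2\gamma_k^2(1-\gamma_k)\delta_{kl},\qquad
 w_k^*r_l=\gamma_k(1-\gamma_k)\delta_{kl}.
\]
Set
\[
 B=I+\sum_{\gamma_k>0}\frac{w_kw_k^*}{\gamma_k(1-\gamma_k)^2}.
\]
This matrix fixes $\cY$, and each of its eigenvalues is $1$ or some
$(1+\gamma_k)/(1-\gamma_k)$. Finally,
$Br_k=r_k+w_k/(1-\gamma_k)=P_\cS r_k/(1-\gamma_k)\in\cS$.
\end{proof}

The next lemma contains all the analysis needed for Theorem \ref{main}.

\begin{lemma}\label{step}
Let $H$ be Hermitian with spectrum in $[c,b]\cup[a,\infty)$, and let
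$\cY\subseteq\cS$ be $\gamma$-accurate with $\dim\cY=i$. If
$\theta_i(\cY)>b$ and $\Delta(\theta_i(\cY))\le\delta$ for some
$\delta\ge0$, then $\Delta(\theta_i(\cS))\le q^2\delta$.
\end{lemma}

\begin{proof}
Take $B$ from Lemma \ref{precond} and put $\wh G=B^{1/2}GB^{1/2}$. The
assumption on the spectrum means $G^2\succeq G$ and
$G\preceq(1-\kappa)^{-1}I$. Consequently
\[
 \wh G^2=B^{1/2}GBGB^{1/2}\succeq B^{1/2}G^2B^{1/2}\succeq\wh G,
 \qquad
 \wh G\preceq\frac{B}{1-\kappa}\preceq\frac{1+q}{1-q}\,I,
\]
so the spectrum of $\wh G$ lies in
$(-\infty,0]\cup[1,\frac{1+q}{1-q}]$. The polynomial $p(t)=1-(1-q)t$
satisfies $p\ge1$ on the first interval and $|p|\le q$ on the second. On
both intervals, therefore,
\[
 p(t)^2\,t\le q^2t,\qquad p(t)^2(1-t)\ge1-t.
\]
For $y\in\cY$ we have $B^{1/2}y=y$, hence $y^*\wh Gy=y^*Gy$ and
\begin{equation}\label{map}
 x:=B^{1/2}p(\wh G)y=y-(1-q)BGy\in\cS.
\end{equation}
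Using $B\succeq I$ in the second line, we obtain
\begin{equation}\label{two}
\begin{aligned}
 x^*Gx&=y^*p(\wh G)^2\wh Gy&&\le q^2\,y^*Gy,\\
 x^*(I-G)x&\ge y^*p(\wh G)^2(I-\wh G)y&&\ge y^*(I-G)y.
\end{aligned}
\end{equation}
For $y\ne0$ the last term is positive, and
$y^*Gy\le\delta\,y^*(I-G)y$. Thus $x\ne0$, $\mu(x)>b$ and
$\Delta(\mu(x))\le q^2\delta$. The vectors $x$ fill an $i$-dimensional
subspace of $\cS$, so the Courant--Fischer principle gives the claim.
\end{proof}

For $i=1$, Lemma \ref{step} already yields the estimate of
\cite[Theorem 2.2]{N12}.

\section{Main results}\label{results}

From now on, $a=\mu_{j-s+i}$, $b=\mu_{j+1}$ and $c=\mu_n$.

\subsection{The corrected theorem}

\begin{theorem}\label{main}
Consider \eqref{bpg} and \eqref{aux} with the same initial subspace.
\begin{itemize}
\item[(a)] BPG satisfies $\theta_i^{(\ell+1)}\ge\theta_i^{(\ell)}$ for all
$i\le s$. The inequality is strict if $\cY^{(\ell)}$ contains no
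eigenvector.
\item[(b)] Let $j=s$ and $\theta_s^{(0)}>\mu_{s+1}$. Then, for every
$\ell$,
\begin{equation}\label{dims}
 \dim\cX^{(\ell)}=s,\qquad \dim\wt\cX^{(\ell)}=i,\qquad
 \dim\wh\cX^{(\ell)}=s-i,
\end{equation}
and $\dim\wt\cU^{(\ell)}\ge i$. If \eqref{hyp} holds for all $\ell<L$, then
\begin{equation}\label{est}
 \Delta\big(\theta_i(\cX^{(L)})\big)
 \le q(\wt\gamma)^{2L}\,\Delta(\theta_s^{(0)}).
\end{equation}
\item[(c)] Let $\theta_s^{(0)}\in(\mu_{j+1},\mu_j]$ for some $j\ge s$, and
assume \eqref{dims} for every $\ell$. Then $\dim\wt\cU^{(\ell)}\ge i$, and
\eqref{hyp} for all $\ell<L$ again implies \eqref{est}.
\item[(d)] If $L\le1$ or $i=s$, then in {\rm(b)} and {\rm(c)} the value
$\theta_i(\cX^{(L)})$ may be replaced by the BPG Ritz value
$\theta_i^{(L)}$.
\end{itemize}
\end{theorem}

The statement in \cite{ZN22} differs only in that it makes the replacement
in (d) for all $L$ and $i$.

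\begin{proof}
(a) The trial subspace $\cS$ contains $\cY=\cY^{(\ell)}$, which gives the
inequality. Suppose that $\theta_i(\cS)=\theta_i(\cY)=\theta$. By their
dimensions, $\RR_i(\cY)$ and the span of the Ritz vectors of $\cS$ with
indices $\ge i$ share a vector $y\ne0$. Then $\mu(y)=\theta$, which is the
maximum of $\mu$ on the latter span. Hence $P_\cS Hy=\theta y=P_\cY Hy$.
Now \eqref{acc} reads $\|Hy-\theta y\|\le\gamma\|Hy-\theta y\|$, so $y$ is
an eigenvector.

(b), (c) We first verify \eqref{dims} for $j=s$. Suppose that $\dim\cX=s$
and that $\mu>b$ on the nonzero vectors of $\wt\cX$ and of $\wh\cX$, as is
true for $\ell=0$. Since $\mu\le b$ on $\wt\cZ\cap\wh\cZ$, the subspaces
$\wt\cX,\wh\cX\subseteq\cX$ intersect trivially. Their dimensions are at
least $i$ and $s-i$, hence equal to these numbers. The Rayleigh--Ritz steps
preserve $\mu>b$, so $\wt\cX'\cap\wh\cZ=\wh\cX'\cap\wt\cZ=\{0\}$. Thus
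$\cX^{(\ell+1)}=\wt\cX'\oplus\wh\cX'$ meets $\wt\cZ$ in $\wt\cX'$ and
$\wh\cZ$ in $\wh\cX'$. This completes the induction.

Both cases can now be treated together. For $0\ne y\in\cX$,
\[
 \|Hy-(I-N)(I-P_\cX)Hy\|\ge(1-\gamma)\|Hy\|>0,
\]
so $\dim\cU=s$ and $\dim\wt\cU\ge i$. By \eqref{dims}, the inclusion
$\wt\cX'\subseteq\wt\cX^{(\ell+1)}$ is an equality. The restriction of $H$
to $\wt\cZ$ has its spectrum in $[c,b]\cup[a,\infty)$, and
$\theta_i(\wt\cX^{(0)})\ge\theta_s^{(0)}\in(b,a]$. Apply Lemma \ref{step}
in $\wt\cZ$ to the $\wt\gamma$-accurate pairs
$\wt\cX^{(\ell)}\subseteq\wt\cX^{(\ell)}+\wt\cU^{(\ell)}$, successively
with $\delta=q(\wt\gamma)^{2\ell}\Delta(\theta_s^{(0)})$. This bounds
$\Delta(\theta_i(\wt\cX^{(L)}))$ by the right-hand side of \eqref{est}, and
$\theta_i(\cX^{(L)})\ge\theta_i(\wt\cX^{(L)})$.

(d) Both $\cX^{(0)}$ and $\cX^{(1)}$ lie in the first BPG trial subspace,
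which settles $L\le1$. For $i=s$ we have $\wt\cZ=\CC^n$ and
$\wh\cX=\{0\}$, so \eqref{aux} coincides with \eqref{bpg}.
\end{proof}

\begin{remark}
The substitution \eqref{subst} maps $A$-orthogonality to orthogonality. It
turns the auxiliary iteration and the hypothesis of
\cite[Theorem 4.5]{ZN22} into \eqref{aux} and \eqref{hyp}. Hence that
theorem follows as well, with the same correction. The definiteness of $H$
was used only to show $\dim\wt\cU\ge i$.
\end{remark}

\subsection{A substitute for the BPG iteration}

An estimate for BPG can be iterated safely if it involves only the Ritz
values of the iterates. We obtain one by applying the map \eqref{map} to
the whole iterate and taking determinants. In this subsection $j=s$,
$J=\{i,\ldots,s\}$, and $q=q(\gamma)$ is the factor \eqref{factor}.

\begin{theorem}\label{bpgthm}
If $\theta_s^{(0)}>\mu_{s+1}$, then the Ritz values of \eqref{bpg} satisfy
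\begin{equation}\label{prod}
 \prod_{k\in J}\Delta(\theta_k^{(\ell+1)})
 \le q^2\prod_{k\in J}\Delta(\theta_k^{(\ell)})
\end{equation}
for every $\ell$, and for every $L$
\begin{equation}\label{bpgest}
 \frac{\mu_i-\theta_i^{(L)}}{\theta_i^{(L)}-\mu_{s+1}}
 \le 2\left(2\chi\,\frac{\mu_i-\mu_{s+1}}{\theta_s^{(0)}-\mu_{s+1}}
 \right)^{s-i}q^{2L}\,
 \frac{\mu_i-\theta_s^{(0)}}{\theta_s^{(0)}-\mu_{s+1}}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $q>0$, by enlarging $\gamma$ and passing to the limit. For
$\sigma\in(0,1]$ and $t\in[0,1]$, define
\[
 \varphi_\sigma(\theta)=(1+\sigma)\Delta(\theta)+\sigma,\qquad
 \psi_\sigma(t)=\frac{t+q^2\sigma(1-t)}{t+\sigma(1-t)}.
\]
Then $\varphi_\sigma$ decreases on $(b,\infty)$, and
$\varphi_\sigma(\mu(x))=x^*(G+\sigma I)x/x^*(I-G)x$. The function
$\psi_\sigma$ increases from $q^2$ to $1$. Since $(t+q^2u)/(t+u)$ is
nonincreasing in $u>0$ and $p^{-2}$ is convex on $[0,1]$, we have
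\begin{equation}\label{psi}
 \psi_\sigma(t)\ge\frac{t+q^2\sigma}{t+\sigma},\qquad
 \psi_\sigma(t)\ge\psi_1(t)=q^2+(1-q^2)t\ge\frac{q^2}{p(t)^2}.
\end{equation}
Let $d_k=(a-\mu_k)/(a-b)$ be the eigenvalues of $G$, and put
$m_k=\min\{1,\chi d_k\}$. We will show that every $\gamma$-accurate pair
$\cY\subseteq\cS$ with $\dim\cY=s$ and $\theta_s(\cY)>b$ satisfies
\begin{equation}\label{claim}
 \prod_{k\in J}\varphi_{q^2\sigma}(\theta_k(\cS))
 \le\prod_{k\in J}\psi_\sigma(m_k)\,\varphi_\sigma(\theta_k(\cY)).
\end{equation}

\emph{Step 1: comparison of forms.}
Define $B$, $\wh G$, $p$ and $y\mapsto x$ as in the proof of Lemma
\ref{step}. Ostrowski's theorem \cite[Theorem 4.5.9]{HJ} states that the
$k$th eigenvalue of $B^{1/2}GB^{1/2}$ is the $k$th eigenvalue of $G$ times
a number between the extreme eigenvalues of $B$. So the eigenvalues
$t_1\le\cdots\le t_n$ of $\wh G$ are $t_k=\tau_kd_k$ with
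$\tau_k\in[1,\chi]$. Also $t_s<1$, because $y^*\wh Gy<y^*y$ for
$0\ne y\in\cY$. Hence
\[
 t_k\le0\ \ (k<i),\qquad 0\le t_k\le m_k\ \ (k\in J),\qquad
 1\le t_k\le\tfrac{1+q}{1-q}\ \ (k>s).
\]
Let $f=\min\{p^2,1\}$, and consider on $\cY$ the Hermitian forms
\begin{align*}
 \alpha(y)&=y^*(\wh G+\sigma I)y,&
 \alpha'(y)&=y^*f(\wh G)(\wh G+q^2\sigma I)y,\\
 \beta(y)&=y^*(I-\wh G)y,&
 \beta'(y)&=y^*f(\wh G)(I-\wh G)y.
\end{align*}
On the spectrum of $\wh G$, the functions $f$ and $p^2$ differ only at
negative points. The left-hand relations in \eqref{two} thus give
\begin{equation}\label{clip}
 x^*Gx\le y^*f(\wh G)\wh Gy,\qquad x^*(I-G)x\ge\beta'(y).
\end{equation}
For $k\in J$, put $f_k=f(t_k)$ and $g_k=f_k\psi_\sigma(t_k)$. Both numbers
lie in $[q^2,1]$ by \eqref{psi}. For $\rho\in[q^2,1]$, the inequalities
\[
 f(t_k)(t_k+q^2\sigma)\le\rho\,(t_k+\sigma),\qquad
 f(t_k)(1-t_k)\ge\rho\,(1-t_k)
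\]
hold for $k<i$, where $f(t_k)=1$, and for $k>s$, where $f(t_k)\le q^2$. For
$k\in J$, the first holds if $g_k\le\rho$, by \eqref{psi}, and the second
holds if $f_k\ge\rho$. Imposing orthogonality to the remaining eigenvectors
of $\wh G$, we find subspaces of $\cY$ on which
\begin{equation}\label{codim}
\begin{aligned}
 \alpha'&\le\rho\alpha,&&\mbox{of codimension at most }
 \#\{k\in J:g_k>\rho\},\\
 \beta'&\ge\rho\beta,&&\mbox{of codimension at most }
 \#\{k\in J:f_k<\rho\}.
\end{aligned}
\end{equation}
In particular, $\alpha'\le\alpha$ and $\beta'\ge q^2\beta\succ0$ on all of
$\cY$.

\emph{Step 2: determinants.}
By \eqref{clip}, the map $y\mapsto x$ is injective, and $\mu>b$ on its
image $\cS'\subseteq\cS$. Let $\cY^\diamond\subseteq\cY$ be the preimage of
the span of the Ritz vectors of $\cS'$ with indices in $J$. For
$0\ne y\in\cY^\diamond$ we have $\mu(x)\le\theta_i(\cS')\le a$. So
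$x^*Gx\ge0$, and \eqref{clip} yields
\[
 0<\varphi_{q^2\sigma}(\mu(x))\le\alpha'(y)/\beta'(y).
\]
Thus all four forms are positive definite on $\cY^\diamond$. We take their
determinants in a basis of this $|J|$-dimensional space. Letting $\rho$ run
through the $g_k$ in \eqref{codim}, the Courant--Fischer principle bounds
the ordered eigenvalues of the pencil $(\alpha',\alpha)$ from above by the
ordered $g_k$. In the same way, those of $(\beta',\beta)$ are bounded from
below by the ordered $f_k$. Therefore
\[
 \prod_{k\in J}\varphi_{q^2\sigma}(\theta_k(\cS))
 \le\prod_{k\in J}\varphi_{q^2\sigma}(\theta_k(\cS'))
 \le\frac{\det\alpha'}{\det\beta'}
 \le\frac{\det\alpha}{\det\beta}\prod_{k\in J}\psi_\sigma(t_k).
\]
The quotient $\det\alpha/\det\beta$ is the product of $\varphi_\sigma$ over
the Ritz values of $\cY^\diamond$. By interlacing, these are at least
$\theta_i(\cY),\ldots,\theta_s(\cY)$, respectively. Since $t_k\le m_k$,
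this proves \eqref{claim}.

\emph{Step 3: iteration.}
We have $\psi_\sigma(m_i)=q^2$ and $\psi_\sigma\le1$, so $\sigma\to0$ in
\eqref{claim} gives \eqref{prod}. For \eqref{bpgest}, put
$\sigma_0=(a-\theta_s^{(0)})/(a-b)\in[0,1)$ and
$\sigma_\ell=q^{2\ell}\sigma_0$. The case $\sigma_0=0$ is trivial.
Otherwise use \eqref{claim} with $\sigma=\sigma_\ell$ in step $\ell$. The
factors $\psi$ telescope, and for $k\in J$
\[
 \prod_{\ell<L}\psi_{\sigma_\ell}(m_k)
 =\frac{m_k+\sigma_L(1-m_k)}{m_k+\sigma_0(1-m_k)}
 \le\frac{\chi d_k+\sigma_L}{\sigma_0},\qquad
 \varphi_{\sigma_0}(\theta_k^{(0)})\le\frac{2\sigma_0}{1-\sigma_0}.
\]
Hence
\[
 \prod_{k\in J}\varphi_{\sigma_L}(\theta_k^{(L)})
 \le\prod_{k\in J}\frac{2(\chi d_k+\sigma_L)}{1-\sigma_0}.
\]
On the left, the factor with $k=i$ is at least $\Delta(\theta_i^{(L)})$.
Each other factor is at least
$\varphi_{\sigma_L}(\mu_k)\ge d_k+\sigma_L$. As $d_i=0$, we conclude that
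\[
 \Delta(\theta_i^{(L)})\le\frac{2\sigma_L}{1-\sigma_0}
 \left(\frac{2\chi}{1-\sigma_0}\right)^{s-i},
\]
which is \eqref{bpgest}.
\end{proof}

\begin{remark}
The proof uses only \eqref{acc}. Theorem \ref{bpgthm} therefore remains
valid if the preconditioner varies from step to step with the same
$\gamma$, or if the trial subspace is enlarged as in LOBPCG \cite{K01}.
\end{remark}

\section{A counterexample}\label{example}

We show that \eqref{est} can fail if $\theta_i(\cX^{(L)})$ is replaced by
$\theta_i^{(L)}$. Let $n=7$, $s=j=2$, $i=1$, $L=2$ and
$0<\varepsilon<\frac13$. Take
\[
 H=\diag(2,2,1,1,1,1,1),\qquad N=I_2\oplus K,\qquad
 K=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}
 \oplus\diag(\tfrac34,\tfrac12,\tfrac14).
\]
The $z_k$ are the standard unit vectors, and
\[
 \cY^{(0)}=\spanl\{z_1+z_3,\ z_2+\varepsilon(z_4+z_5+z_6+z_7)\}.
\]
Then $N$ is positive definite with $\|I-N\|=\frac34$. Moreover $\kappa=0$,
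so $q(\wt\gamma)=\wt\gamma$. For $x=(x_1,x_2)\in\CC^2\oplus\CC^5$ with
$x_1\ne0$, we have $\Delta(\mu(x))=\|x_2\|^2/\|x_1\|^2$. The two given
basis vectors are Ritz vectors, with $\theta_2^{(0)}=\frac32>\mu_3$ and
$\Delta(\theta_2^{(0)})=1$.

\subsection{The hypothesis holds with $\wt\gamma=3\varepsilon$}

Let $\ell\in\{0,1\}$ and $\cX=\cX^{(\ell)}$. By Theorem \ref{main}(b),
$\wt\cX$ and $\wh\cX$ are lines, spanned by $y$ and $\wh y$, say. Since
$z_2^*(I-N)=0$, the space $\wt\cU$ is spanned by
$u=Hy-(I-N)(I-P_\cX)Hy$.

The subspace $\cT=\spanl\{z_1,z_3,z_4\}$ is invariant under $H$ and $N$,
and $I-N$ has norm $\varepsilon$ on it. For $\ell=0$ we have $y=z_1+z_3$
and
\[
 \wt\cX+\wt\cU=\spanl\{z_1+z_3,\ z_1-z_3-\varepsilon z_4\}\subset\cT.
\]
This plane does not contain $z_1$. So for both values of $\ell$ we have
$y\in\cT$ and $\frac32\le\mu(y)<2$, and $r=Hy-\mu(y)y$ is a nonzero vector
of $\cT$. In particular, $\wt R$ has full rank.

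The Rayleigh quotient of $\wh y$ does not decrease with $\ell$. We can thus
write $\wh y=z_2+h$ with $h\perp z_1,z_2$ and $\|h\|\le2\varepsilon$. The
component of $\wh y$ orthogonal to $y$ has norm at least $1$, and
$r\perp y,z_2$. Hence
$\|P_\cX r\|\le|\wh y^{\,*}r|\le2\varepsilon\|r\|$, and
\[
 \|Hy-u\|=\|(I-N)(r-P_\cX r)\|
 \le\big(\varepsilon+\tfrac34\cdot2\varepsilon\big)\|r\|
 \le3\varepsilon\|r\|.
\]
This is \eqref{hyp}. The estimate stated in \cite[Theorem 4.1(b)]{ZN22}
would now give
\begin{equation}\label{false}
 \Delta(\theta_1^{(2)})\le81\,\varepsilon^4.
\end{equation}

\subsection{The BPG error is of order $\varepsilon^2$}

Let $\cY=\spanl\binom{I_2}{F}$ with $F\in\CC^{5\times2}$ of rank two. Then
$\Delta(\theta_1(\cY))=\sigma_{\min}(F)^2$. The residual space is the
orthogonal complement of $\cY$ in $\cY+H\cY=\CC^2\oplus\spanl F$, namely
$\spanl\binom{-F^*F}{F}$. So the trial subspace is $\cY+\spanl\binom0D$
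with $D=KF+FF^*F$. The second summand consists of eigenvectors for the
smallest eigenvalue, and the next iterate is its orthogonal complement in
the trial subspace. Writing $P_D$ for the projector onto $\spanl D$, BPG
thus becomes
\[
 F_{\ell+1}=(I-P_{D_\ell})F_\ell,\qquad
 D_\ell=KF_\ell+F_\ell F_\ell^*F_\ell.
\]

Let $e_k$ be the unit vectors of $\CC^5$, let $g=(0,1,1,1,1)^T$, and let
$K_0$ be $K$ at $\varepsilon=0$. Then $F_0=[e_1,\ \varepsilon g]$ and
$D_0=[2e_1+\varepsilon e_2,\ \varepsilon(Kg+4\varepsilon^2g)]$. Since
$e_1\equiv-\frac\varepsilon2e_2$ modulo $\spanl D_0$, we get for
$\varepsilon\to0$
\[
 \varepsilon^{-1}F_1=(I-P_{D_0})[-\tfrac12e_2,\ g]\ \longrightarrow\
 E:=(I-P_{[e_1,K_0g]})[-\tfrac12e_2,\ g].
\]
The span of $E$ is the orthogonal complement of $K_0g$ in
\[
 \mathcal A=\spanl\{e_2,g,K_0g\}
 =\{\xi\in\CC^5:\ \xi_1=0,\ \xi_3-2\xi_4+\xi_5=0\}.
\]
It has the basis $v=(0,-3,2,2,2)^T$, $w=(0,-1,2,0,-2)^T$. The vector
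$K_0v=(0,-3,\frac32,1,\frac12)^T$ lies in $\mathcal A$ but not in
$\spanl E$, because its inner product with $K_0g$ is $-\frac54$. The vector
$K_0w=(0,-1,\frac32,0,-\frac12)^T$ does not lie in $\mathcal A$. Hence
$[E,\ K_0E]$ has rank four.

It follows that $F_1$ has rank two for small $\varepsilon$, that
$\varepsilon^{-1}D_1\to K_0E$, and that $\varepsilon^{-1}F_2$ converges to
the rank-two matrix $(I-P_{K_0E})E$. Consequently
\[
 \lim_{\varepsilon\to0}\varepsilon^{-2}\Delta(\theta_1^{(2)})
 =\sigma_{\min}\big((I-P_{K_0E})E\big)^2>0.
\]
This contradicts \eqref{false} for all sufficiently small $\varepsilon$,
and no constant factor in \eqref{false} would help. Since $j=s$ is allowed
in part (c), and $A=I$ in the version for matrix pairs, the example refutes
the BPG bounds in parts (b) and (c) of both
\cite[Theorems 4.1 and 4.5]{ZN22}.

The mechanism is simple. In these two steps the auxiliary iteration keeps
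its first vector in $\cT$, where the preconditioner is almost exact. BPG
gains a little in the first step by leaving $\cT$, and then meets the
inaccurate part of the preconditioner, which $\wt\gamma$ does not register.

\section*{Conclusion}

One congruence reduces a preconditioned gradient step to a linear
polynomial, and the sharp convergence factor then follows from two scalar
inequalities. This proves the estimates of \cite{ZN22} for the auxiliary
iteration in their full generality. For BPG they are false as stated. In
the final phase $\theta_s^{(0)}>\mu_{s+1}$, they can be replaced by
\eqref{bpgest}, which needs neither the auxiliary iteration nor
$\wt\gamma$. We have not decided whether the prefactor in \eqref{bpgest}
can be dropped, even for $N=I$, and we claim no analogue of
\eqref{bpgest} for $j>s$.

\begin{thebibliography}{99}

\bibitem{A17} M.~E. Argentati, A.~V. Knyazev, K.~Neymeyr,
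E.~E. Ovtchinnikov, and M.~Zhou, \emph{Convergence theory for
preconditioned eigenvalue solvers in a nutshell}, Found. Comput. Math. 17
(2017), 713--727.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed.,
Cambridge University Press, 2013.

\bibitem{K86} A.~V. Knyazev, \emph{Computation of Eigenvalues and
Eigenvectors in Mesh Problems: Algorithms and Error Estimates}, Moscow,
1986; English translation, arXiv:2612.00465.

\bibitem{K87} A.~V. Knyazev, \emph{Convergence rate estimates for iterative
methods for a mesh symmetric eigenvalue problem}, Soviet J. Numer. Anal.
Math. Modelling 2 (1987), 371--396.

\bibitem{K01} A.~V. Knyazev, \emph{Toward the optimal preconditioned
eigensolver: locally optimal block preconditioned conjugate gradient
method}, SIAM J. Sci. Comput. 23 (2001), 517--541.

\bibitem{KA10} A.~V. Knyazev and M.~E. Argentati, \emph{Rayleigh--Ritz
majorization error bounds with applications to FEM}, SIAM J. Matrix Anal.
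Appl. 31 (2010), 1521--1537.

\bibitem{N01} K.~Neymeyr, \emph{A geometric theory for preconditioned
inverse iteration I: Extrema of the Rayleigh quotient}, Linear Algebra
Appl. 322 (2001), 61--85.

\bibitem{N12} K.~Neymeyr, \emph{A geometric convergence theory for the
preconditioned steepest descent iteration}, SIAM J. Numer. Anal. 50 (2012),
3188--3207.

\bibitem{NZ14} K.~Neymeyr and M.~Zhou, \emph{The block preconditioned
steepest descent iteration for elliptic operator eigenvalue problems},
Electron. Trans. Numer. Anal. 41 (2014), 93--108.

\bibitem{O06} E.~E. Ovtchinnikov, \emph{Cluster robustness of
preconditioned gradient subspace iteration eigensolvers}, Linear Algebra
Appl. 415 (2006), 140--166.

\bibitem{O06s} E.~E. Ovtchinnikov, \emph{Sharp convergence estimates for
the preconditioned steepest descent method for Hermitian eigenvalue
problems}, SIAM J. Numer. Anal. 43 (2006), 2668--2689.

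\bibitem{S58} B.~A. Samokish, \emph{The steepest descent method for an
eigenvalue problem with semi-bounded operators}, Izv. Vyssh. Uchebn. Zaved.
Mat. 5 (1958), 105--114 (in Russian).

\bibitem{ZN19} M.~Zhou and K.~Neymeyr, \emph{Cluster robust estimates for
block gradient-type eigensolvers}, Math. Comp. 88 (2019), 2737--2765.

\bibitem{ZN22} M.~Zhou and K.~Neymeyr, \emph{Convergence rates of
individual Ritz values in block preconditioned gradient-type eigensolvers},
arXiv:2206.00585 (June 2022); journal version in Electron. Trans. Numer.
Anal. 58 (2023), 597--620.

\end{thebibliography}

\end{document}
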